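# The detection limit of screening for Cox models with many weak effects

Claude

*Autonomous unpublished manuscript*

**Abstract**

In genomic survival studies nearly every covariate may have some effect, and a screening procedure can only hope to retain those that are large enough for the sample at hand. We determine how large this is. We consider Cox models with $n$ subjects and $p$ covariates, $\log n\ll\log p\ll n$, whose coefficients have bounded $\ell_1$ norm but need not be sparse. The covariates are bounded and jointly sub-Gaussian, the information matrix is well conditioned, and censoring may depend on the covariates. With probability tending to one, an iterated form of principled screening makes no false selections and retains every covariate whose standardized effect exceeds $\{(v-1)W\}^{1/2}(2\log p/n)^{1/4}$, up to a lower-order term. Here $v$ is the variance inflation factor of the covariate and $W$ is the total size of the weak effects. Even the constant in this limit cannot be improved by a procedure that reads the covariates in a fixed order and whose memory, multiplied by its number of passes, is $p^{o(1)}$. Allowing $n^{o(1)}$ bits for every covariate and $n^{o(1)}$ passes still leaves effects of size $n^{-1/4-o(1)}$ that are missed. Without a restriction on memory, effects of order $(\log p/n)^{1/2}$ can be found.

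KEYWORDS: Cox model; detection limit; memory constraints; sure independence screening; ultra-high-dimensional covariates; weak effects.

RUNNING TITLE: The detection limit of screening

## 1 Introduction

Survival studies now record so many covariates that the data are commonly analyzed one covariate at a time. Sure independence screening (Fan and Lv, 2008) scans the covariates once and keeps a short list. Its iterative versions (Fan et al., 2010) revise the list over several scans. Regularized regressions on biobank data are computed in a similar way, because the full design matrix does not fit in memory (Qian et al., 2020).

Zhao and Li (2012) gave a theory of screening for the Cox model, with a cutoff determined by the number of false positives to be tolerated. Their results reach signals of size $n^{-\kappa}$ for any $\kappa<1/2$. They assume that every active covariate has a marginal signal of that size, and that the inactive covariates are independent of the active ones and of censoring. Later analyses of iterative methods dispense with the marginal signal (Zhang et al., 2018; Hong et al., 2019), but still require every nonzero effect to be large.

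In their discussion, Zhao and Li point out that this picture may not suit biological data, where very many factors have small nonzero effects. They suggest a finite-sample notion of importance, under which a covariate is important if its effect exceeds the noise level of the estimator in use. This raises two questions. What is that level for screening, when weak effects are present and the covariates are correlated? And is it lower for some better screening procedure, or for an analysis of the full data?

We answer both questions for Cox models with an $\ell_1$-bounded coefficient vector, bounded sub-Gaussian covariates and a well-conditioned information matrix, when $\log n\ll\log p\ll n$. Iterated screening reaches standardized effects of size

$$\rho=\{(v-1)\,W\,\gamma_n/\sqrt n\}^{1/2},$$

where $\gamma_n\sim(2\log p)^{1/2}$ is the cutoff of Zhao and Li. Among procedures that read the covariates in a fixed order with total resources $p^{o(1)}$, none can guarantee $(1-\varepsilon)\rho$. A second lower bound covers procedures whose memory exceeds $p$. It shows that improving the exponent $1/4$ requires memory times passes to be polynomial in $n$ *for every covariate*. Yet an unrestricted analysis finds all effects above a multiple of $(\log p/n)^{1/2}$. Weak effects therefore make screening lose a power of the sample size.

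Several ingredients are known. In linear models, $(\log p/n)^{1/4}$ is the Euclidean estimation rate over an $\ell_1$ ball (Raskutti et al., 2011), and the lasso retains coefficients that exceed its Euclidean error (Meinshausen and Yu, 2009). Huang et al. (2013) analyze the Cox lasso. Bias correction gives faster rates for single coefficients (Zhang and Zhang, 2014; Javanmard and Montanari, 2014; Yu et al., 2021). Memory and communication lower bounds are known when *subjects* are streamed or distributed (Shamir, 2014; Steinhardt and Duchi, 2015; Braverman et al., 2016; Dagan and Shamir, 2018). When covariates are distributed, Chen et al. (2016) bound the number of rounds used by a class of optimization methods. To our knowledge, the exact limit, the two lower bounds, and the resulting gap between screening and unrestricted analysis are new.

Section 2 reviews principled screening and defines the procedures that we compare. Section 3 gives our method and its properties, and Section 4 the lower bounds. Section 5 applies the results to effects of size $n^{-\kappa}$, and Section 6 discusses their scope. The conditions and proofs are in the Appendix.

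## 2 Screening in the Cox model

We observe $n$ independent and identically distributed subjects. Given $Z_i\in\mathbb R^p$, the survival time $T_i$ has hazard $\lambda_0(t)\exp(\alpha^TZ_i)$ (Cox, 1972) and is independent of the censoring time $C_i\le\tau$. The outcome is $O_i=(X_i,\delta_i)$, where $X_i=\min(T_i,C_i)$ and $\delta_i=I(T_i\le C_i)$. Write $\Lambda_0(t)=\int_0^t\lambda_0$ and $\mathcal M=\{j:\alpha_j\ne0\}$. We call $(Z_{1j},\dots,Z_{nj})$ the $j$th *column*. Both $p$ and the model may change with $n$.

The principled sure independence screening (PSIS) of Zhao and Li (2012) fixes a tolerated number $f>0$ of false positives. It retains a covariate when its marginal Wald statistic exceeds, in absolute value,

$$\gamma_n=\Phi^{-1}\{1-f/(2p)\}=\{1+o(1)\}(2\log p)^{1/2}.$$

The computational appeal of PSIS is that each column can be read, scored and usually discarded. We take this as the defining feature of screening.

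**Definition.** A *screening procedure* makes $R$ passes through the columns in the order $1,\dots,p$, carrying at most $m$ bits of memory from one column to the next. After reading a column it may update its memory by an arbitrary rule. The rule may use the column, its index, the pass number, all the outcomes and a random seed. The output $\hat{\mathcal M}$ is a function of the final memory, the outcomes and the seed. The *budget* of the procedure is $Rm$.

Computing time is not restricted. Suppose each covariate value is recorded with a bounded number of bits. Then marginal screening, iterative screening and forward regression have budgets polynomial in $n$, provided that their list sizes and numbers of iterations are. A gradient method that stores a few dense $p$-vectors has budget $p\,n^{o(1)}$ if its precision and number of iterations are $n^{o(1)}$.

## 3 Iterated principled screening

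### 3.1 Method

Let $Y_i(t)=I(X_i\ge t)$ and $S^{(k)}(\beta,t)=n^{-1}\sum_iY_i(t)Z_i^{\otimes k}\exp(\beta^TZ_i)$ for $k=0,1,2$. Up to an additive constant, the normalized negative log partial likelihood is

$$\ell(\beta)=-n^{-1}\sum_{i=1}^n\delta_i\{\beta^TZ_i-\log S^{(0)}(\beta,X_i)\}.$$

Throughout, $r=(\log p/n)^{1/2}$, and $L$ is a known bound on $\|\alpha\|_1$. Fix any sequence $a_n$ with $a_n/r\to\infty$, and call an effect *weak* if $|\alpha_j|\le a_n$.

**The screening routine.** Given weights $\omega_j\ge0$, put $\mathrm{pen}(\beta)=\sum_j\omega_j|\beta_j|$. Start with an empty working set and repeat the following. Let $\beta$ minimize $\ell+\mathrm{pen}$ over vectors supported on the working set with $\|\beta\|_1\le2L$. In one pass, find an index maximizing $|\nabla_j\ell(\beta)|-\omega_j$, and compute

$$G=\beta^T\nabla\ell(\beta)+\mathrm{pen}(\beta)+2L\max_j\{|\nabla_j\ell(\beta)|-\omega_j\}_+ .$$

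If $G\le n^{-1/2}$, return $\beta$. Otherwise add the maximizing index to the working set. This is a conditional gradient method (Frank and Wolfe, 1956; Jaggi, 2013) for a weighted Cox lasso (Tibshirani, 1997).

**The verification estimate.** To check a nominated covariate $j$, first run the routine with zero weights on half of the sample, and call the result $\check\beta$. Arrange the other half into $n'=\lfloor n/4\rfloor$ pairs, fixed in advance. For pair $i$, define:

- $\Delta_i$, the indicator that the earlier of the two observed times is a failure;
- $J_i$, the indicator that this failure belongs to the first member;
- $D_i=\Delta_i(Z_{i,1}-Z_{i,2})$, where $Z_{i,1}$ and $Z_{i,2}$ are the two covariate vectors.

With $g(x)=e^x/(1+e^x)$, let

$$b_k(u)=\frac1{n'}\sum_{i=1}^{n'}u_i\,g'(\check\beta^TD_i)D_{ik}-I(k=j),\qquad u\in\mathbb R^{n'}.$$

Start from $u=0$. In each pass, store the first column $k$ for which $|b_k(u)|>2K_1r$. Then replace $u$ by the shortest vector satisfying $|b_k(u)|\le K_1r$ for all stored $k$. When a pass finds no such column, set

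$$\hat\alpha_j=\check\beta_j+\frac1{n'}\sum_{i=1}^{n'}u_i\Delta_i\{J_i-g(\check\beta^TD_i)\}.$$

If the constraints become infeasible or $n$ passes do not suffice, set $\hat\alpha_j=0$. This choice of $u$ follows Javanmard and Montanari (2014). The constant $K_1$, and $K_2$ below, are given by Theorem 2.

The full procedure has three steps.

1. Run the routine on the whole sample with zero weights, obtaining $\tilde\beta$. Let $\hat\sigma_j^2=\nabla^2_{jj}\ell(\tilde\beta)$, which can be recomputed whenever column $j$ is read.
2. Run the routine with $\omega_j=n^{-1/2}\gamma_n\hat\sigma_j\,I(|\tilde\beta_j|<a_n/2)$, obtaining $\hat\beta$.
3. Return $\hat{\mathcal M}=\{j:\hat\beta_j\ne0,\ |\hat\alpha_j|>K_2r\}$.

Each pass in step 2 compares the score of a covariate at the working model with its PSIS cutoff. Removing the penalty from large pilot coefficients is the device of Zhang (2010), and step 3 is a cleaning step in the spirit of Wasserman and Roeder (2009).

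### 3.2 Theoretical properties

Put $s^{(k)}(t)=ES^{(k)}(\alpha,t)$ and $V=s^{(2)}/s^{(0)}-(s^{(1)}/s^{(0)})^{\otimes2}$. The information matrix is

$$H=\int_0^\tau V(t)s^{(0)}(t)\,d\Lambda_0(t)=E\{\delta_1V(X_1)\}.$$

Let $\sigma_j^2=H_{jj}$, so that $\sigma_j|\alpha_j|$ is the standardized effect of covariate $j$. Its variance inflation factor is $v_j=H_{jj}(H^{-1})_{jj}\ge1$. Define the total weak effect and the detection limit by

$$W=\sum_{k=1}^p\sigma_k|\alpha_k|\,I(|\alpha_k|\le a_n),\qquad \rho_j=\Big\{(v_j-1)\,W\,\frac{\gamma_n}{\sqrt n}\Big\}^{1/2}.$$

The following results hold along any sequence of models satisfying Conditions 1–5 of the Appendix with fixed constants. These conditions require bounded sub-Gaussian covariates, $\|\alpha\|_1\le L$, a positive fraction at risk at $\tau$, a lower bound on the eigenvalues of $H$, and $\log n\ll\log p\ll n$.

**Theorem 1** *Under Conditions 1–5,*

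$$\max_j\big(\sigma_j|\hat\beta_j-\alpha_j|-\rho_j\big)_+=o_P(r^{1/2}).$$

When $W$ and $v_j-1$ are bounded away from zero, $\rho_j$ is of order $r^{1/2}$ and the remainder is negligible. The verification estimate is much more accurate.

**Theorem 2** *Under Conditions 1–5, there are $K_1$, $K_2$ and $C$, depending only on the constants in the conditions, such that for large $n$*

$$P\Big(\max_{1\le j\le p}|\hat\alpha_j-\alpha_j|\le K_2r\Big)\ge1-C/p.$$

Computing $\hat\alpha_j$ for all $j$ therefore finds every effect above a multiple of $r$. This requires a separate analysis of the whole design for each covariate, whereas step 3 does it only for a short list.

**Theorem 3 (Sure screening and false positive control)** *Under Conditions 1–5, for every $\varepsilon>0$,*

$$P\big[\{j:\sigma_j|\alpha_j|\ge\rho_j+\varepsilon r^{1/2}\}\subseteq\hat{\mathcal M}\big]\to1,\qquad E|\hat{\mathcal M}\cap\mathcal M^c|=O(\sqrt n/p).$$

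*Moreover $|\hat{\mathcal M}|=O(\sqrt n)$. The procedure makes $O(n)$ passes and stores $O(n^{3/2})$ columns. If each covariate value is recorded with a bounded number of bits, its budget is $O(n^{7/2})$.*

## 4 Limits of screening

A simple example explains the form of $\rho_j$. Let $\zeta,\xi_1,\dots,\xi_w$ be independent random signs. Take as covariates a *hub* $\zeta$ and $w$ *leaves* $\xi_k+\{(v-1)/w\}^{1/2}\zeta$, and let the linear predictor be $\theta\sum_k\xi_k$. Each leaf has coefficient $\theta$. The hub has the much larger coefficient $-\theta\{(v-1)w\}^{1/2}$, but it is independent of the survival time.

Now take $\theta$ just below the PSIS cutoff, and take $w$ as large as the total weak effect allows. The standardized effect of the hub is then nearly $\rho_j$. The next theorem shows that repeated passes do not uncover it.

**Theorem 4 (Optimality of the limit)** *Assume Condition 5. Fix $v>1$, $W_0>0$ and $\varepsilon\in(0,1)$. Fix a baseline hazard and a censoring distribution, independent of the covariates, such that $P(\delta_1=1)>0$ and $P(X_1=\tau)>0$ when $\alpha=0$. Consider any screening procedures that return at most $p/n$ covariates and have budget at most $B\ge1$, where $\Gamma=\log(p/B)$ satisfies $\Gamma/\log n\to\infty$.*

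*Then there are models with this baseline hazard and censoring distribution, satisfying Conditions 1–4 with fixed constants, and indices $j=j_n$, such that $v_j\to v$, $W\to W_0$,*

$$\sigma_j|\alpha_j|\ge(1-\varepsilon)\big\{(v-1)W_0(2\Gamma/n)^{1/2}\big\}^{1/2}$$

*for large $n$, and $P(j\in\hat{\mathcal M})\to0$. Each covariate takes at most four values, and the distribution of the covariates may be known to the procedure.*

If $B=p^{o(1)}$, then $(2\Gamma)^{1/2}\sim\gamma_n$. Theorems 3 and 4 then match, including the constant, for every $v$ and $W_0$. For $B=p^{a}$ with $a<1$, the lower bound changes only by the factor $(1-a)^{1/4}$.

Theorem 4 does not cover procedures that store a number for every covariate. Indeed, one running sum per hub would solve its example. A different construction shows that the exponent $1/4$ survives with far more memory.

**Theorem 5 (Memory proportional to the dimension, and beyond)** *Assume Condition 5, and let $b=b_n\ge1$. Consider any screening procedures that have budget at most $bp$ and return $o(p)$ covariates. There are models with binary covariates and only administrative censoring, satisfying Conditions 1–4 with absolute constants, and indices $j=j_n$, such that*

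$$|\alpha_j|\ge n^{-1/4}\,b^{-1/2}(\log n)^{-3}$$

*for large $n$, and $P(j\in\hat{\mathcal M})\to0$.*

## 5 Effects of size $n^{-\kappa}$

We now return to the scale used by Zhao and Li (2012). Assume Condition 5. Consider the models satisfying Conditions 1–4 whose covariate values are recorded with a bounded number of bits. Take the constants wide enough to include the models of Theorem 5 and one family from Theorem 4. Say that a method *succeeds* if, along every sequence of such models, it returns at most $p/n$ covariates and with probability tending to one retains all those with $|\alpha_j|\ge n^{-\kappa}$.

**Corollary 1** *In this setting, let $0<\kappa<1/2$.*

*(i) If $\log p=o(n^{1-2\kappa})$, a method with no restriction on its budget succeeds.*

*(ii) If $\log p=o(n^{1-4\kappa})$, a screening procedure with budget $O(n^{7/2})$ succeeds.*

*(iii) If $\log p/n^{1-4\kappa}\to\infty$, no screening procedure with budget $p^a$ succeeds, for any fixed $a<1$.*

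*(iv) If $\kappa>1/4$, no screening procedure with budget $p\,n^{2\kappa-1/2}(\log n)^{-6}$ succeeds.*

For (i), retain the covariates with $|\hat\alpha_j|>2K_2r$, up to a maximum of $p/n$. On the event of Theorem 2 there are at most $L/(K_2r)$ of them. Parts (ii), (iii) and (iv) follow directly from Theorems 3, 4 and 5.

## 6 Discussion

Under our conditions, finite-sample importance has a precise meaning for screening. A covariate can be guaranteed a place on the list when its standardized effect exceeds $\rho_j$, and no smaller multiple of $\rho_j$ gives such a guarantee at budget $p^{o(1)}$. The limit is a product. It is of order $r^{1/2}$ only when collinearity and weak effects occur together. The cutoff $\gamma_n$, introduced to count false positives, also determines the constant in this limit.

The results separate finding a covariate from verifying it. Any nominated covariate can be assessed to accuracy $r$ with a budget polynomial in $n$. Deciding which covariates to nominate is what costs a power of the sample size.

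There are several limitations. The lower bounds are worst-case statements for a fixed order of reading. Theorem 5 has no matching upper bound when $b$ is a power of $n$, so the exact trade-off in that range remains open. Conditions 1 and 4 bound the spectrum of the design and exclude strong common factors. Finally, the results are asymptotic and we report no numerical study. In particular, $K_1$ and $K_2$ would need to be calibrated for use in practice.

## A Appendix

The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line. We take $n$ large, and drop the subject index when it is not needed.

### A.1 Conditions

The positive constants $K$, $L$, $\pi_0$ and $\mu$ are fixed.

**Condition 1** *$|Z_j|\le K$ for all $j$, and $E\exp\{(x^TZ)^2/K^2\}\le2$ for every unit vector $x$.*

**Condition 2** *$\|\alpha\|_1\le L$.*

**Condition 3** *$P(X=\tau)\ge\pi_0$.*

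**Condition 4** *The smallest eigenvalue of $H$ is at least $\mu$.*

**Condition 5** *$\log n=o(\log p)$ and $\log p=o(n)$.*

Bounded covariates and Condition 2 are also assumed by Zhao and Li (2012). We do not use their assumptions of marginal signal and independence. The conditions imply that $|\alpha^TZ|\le KL$, that $\Lambda_0(\tau)\le C$, and that $s^{(0)}\ge c$ on $[0,\tau]$. They also give $c\le\sigma_j\le C$ and $v_j\le C$.

### A.2 Proof of Theorem 1

We first control the score and the Hessian, and then analyze the routine for general weights. The particular weights of step 2 supply the constant. Write $\|x\|_*=\|x\|_2+r^{1/2}\|x\|_1$.

**Lemma 1** *With probability at least $1-C/p$, we have $\|\nabla\ell(\alpha)\|_\infty\le Cr$ and, for all $x,y\in\mathbb R^p$ and $\|\beta\|_1\le2L$,*

$$|x^T\{\nabla^2\ell(\beta)-H\}y|\le C(r^{1/2}+\|\beta-\alpha\|_*)\|x\|_*\|y\|_*,\qquad\nabla^2\ell(\beta)\succeq c\nabla^2\ell(\alpha).\tag{1}$$

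*Moreover,*

$$\max_j\{|\nabla_j\ell(\alpha)|-\sigma_j\gamma_n/\sqrt n\}_+=o_P(r),\qquad\sum_j|\alpha_j\nabla_j\ell(\alpha)|=o_P(r).\tag{2}$$

*Proof.* Fix a unit vector $x$ and $1\le z\le cn$. For $k=0,1,2$, the variables $A_i=(x^TZ_i)^k\exp(\alpha^TZ_i)$ are uniformly sub-exponential. With probability at least $1-Ce^{-z}$,

$$\sup_t\Big|n^{-1}\sum_iA_iY_i(t)-EA_1Y_1(t)\Big|\le C(z/n)^{1/2}.\tag{3}$$

To see this, symmetrize, order the subjects by $X_i$, apply Lévy's inequality given the data, and then apply Bernstein's inequality.

Since $s^{(0)}\ge c$, (3) shows that $x^T\nabla^2\ell(\alpha)x$ is within $C(z/n)^{1/2}$ of $n^{-1}\sum_i\delta_ix^TV(X_i)x$. This is an average of bounded independent variables with mean $x^THx$, so it concentrates at the same rate. Let $s=\lceil1/r\rceil$ and $z=Cs\log p$, so that $z/n=O(r)$. A union bound over a $1/4$-net of the $2s$-sparse unit vectors gives

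$$|x^T\{\nabla^2\ell(\alpha)-H\}y|\le Cr^{1/2}\quad\text{for all $s$-sparse unit }x,y.\tag{4}$$

For an $s$-sparse unit $x$, put $A=(x^TZ)^4$ and $\theta=1/(2K^4s)$. Then $\theta A\le(x^TZ)^2/(2K^2)$, so $Ee^{\theta A}\le1+\theta E(Ae^{\theta A})\le1+C\theta$. The sample mean of $A$ therefore exceeds $C'$ with probability at most $\exp\{-(C'-C)\theta n\}$. Since $n/s\ge s\log p/4$, a union bound over a $1/2$-net gives

$$\Big\{n^{-1}\sum_i(x^TZ_i)^4\Big\}^{1/4}\le C\quad\text{for all $s$-sparse unit }x.\tag{5}$$

Any $x$ can be split into blocks of $s$ coordinates in decreasing order of magnitude. The Euclidean norms of the blocks sum to at most $\|x\|_2+\|x\|_1/\sqrt s\le\|x\|_*$. Hence (4) and (5) extend to all vectors, with factors $\|x\|_*\|y\|_*$ and $\|x\|_*$ on the right.

The matrix $\nabla^2\ell(\beta)$ is $n^{-1}$ times a sum, over failures, of covariance matrices of the $Z_i$ under weights proportional to $Y_i(t)\exp(\beta^TZ_i)$. For $\|\beta\|_1\le2L$, these weights are within a constant factor of their values at $\alpha$. This gives the second part of (1).

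Except with probability $e^{-cn}$, at least $\pi_0n/2$ subjects are at risk at $\tau$, and then every weight is at most $C/n$. The derivative of $x^T\nabla^2\ell(\beta)y$ in a direction $h$ is the corresponding sum of third joint central moments of $x^TZ$, $y^TZ$ and $h^TZ$. By (5) and Hölder's inequality, its absolute value is at most $C\|x\|_*\|y\|_*\|h\|_*$. Together with (4), this proves (1).

Finally, $n\nabla_j\ell(\alpha)$ is the value at $\tau$ of a martingale with jumps at most $2K$. By (3) with $z=C\log p$, its predictable variation is at most $n(\sigma_j^2+Cr)$ for every $j$. A martingale $M$ with such jumps satisfies

$$P(|M_\tau|\ge x,\ \langle M\rangle_\tau\le y)\le2\exp[-x^2/\{2(y+2Kx)\}]$$

(van de Geer, 1995, Lemma 2.1). Taking $x=Cnr$ gives the bound on $\|\nabla\ell(\alpha)\|_\infty$. Taking $x=(1+\varepsilon)\sigma_j(2n\log p)^{1/2}$, for arbitrary fixed $\varepsilon>0$, gives the first part of (2). The second part follows from $E|\nabla_j\ell(\alpha)|\le Cn^{-1/2}=o(r)$ and Condition 2. ∎

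**Lemma 2** *If $0\le\omega_j\le Cr$ for all $j$, the routine stops within $C\sqrt n$ passes. On the event of Lemma 1, its output $\beta=\alpha+h$ satisfies $\|h\|_*\le Cr^{1/2}$, $\|Hh\|_\infty\le Cr$ and*

$$h^THh\le\mathrm{pen}(\alpha)-\mathrm{pen}(\beta)-h^T\nabla\ell(\alpha)+n^{-1/2}+Cr^{3/2}.\tag{6}$$

*Proof.* At each iterate,

$$G=\max_{\|y\|_1\le2L}\{\nabla\ell(\beta)^T(\beta-y)+\mathrm{pen}(\beta)-\mathrm{pen}(y)\}.\tag{7}$$

The maximum is attained at $0$ or at $\pm2Le_j$, where $j$ is the index found in the pass and $e_j$ is its coordinate vector. The second derivative of $\ell$ in the direction $y-\beta$ is at most $16K^2L^2$. Moving a fraction $t$ of the way to the maximizer therefore lowers $\ell+\mathrm{pen}$ by at least $tG-8K^2L^2t^2$. As $G\le C$, the next refit lowers it by at least $cG^2$.

By convexity, $G$ is at least the excess of $\ell+\mathrm{pen}$ over its minimum on the ball. The excess after $k$ passes is thus at most $C/k$. After $\lceil\sqrt n\rceil$ passes it is at most $C/\sqrt n$, and every further pass that does not stop lowers it by at least $c/n$. This bounds the number of passes.

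At termination, let $Q=h^T\{\nabla\ell(\beta)-\nabla\ell(\alpha)\}\ge0$. Taking $y=\alpha$ in (7) gives

$$Q\le n^{-1/2}+\mathrm{pen}(\alpha)-\mathrm{pen}(\beta)-h^T\nabla\ell(\alpha)\le Cr.$$

By (1) and $\|h\|_1\le3L$,

$$Q\ge c\,h^T\nabla^2\ell(\alpha)h\ge c\{\mu\|h\|_2^2-Cr^{1/2}(\|h\|_2^2+r)\}.$$

Hence $\|h\|_*\le Cr^{1/2}$. Applying (1) along the segment from $\alpha$ to $\beta$ now yields

$$|Q-h^THh|\le Cr^{3/2},\qquad\|\nabla\ell(\beta)-\nabla\ell(\alpha)-Hh\|_\infty\le Cr.$$

The first inequality proves (6). Taking $y=\alpha\pm Le_j$ in (7), and using $Q\ge0$, gives

$$L|\nabla_j\ell(\beta)|\le Cr-h^T\nabla\ell(\beta)\le Cr-h^T\nabla\ell(\alpha)\le Cr.$$

Thus $\|Hh\|_\infty\le Cr$. ∎

We now prove the theorem. Lemma 2 and (1), applied to the pilot, give $\|\tilde\beta-\alpha\|_2^2\le Cr$ and $\max_j|\hat\sigma_j-\sigma_j|\le Cr^{1/2}$. Since $\hat\sigma_j\le K$, Lemma 2 also applies to $h=\hat\beta-\alpha$.

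Let $A=\{j:|\tilde\beta_j|\ge a_n/2\}$, so that $|A|\le4L/a_n$. Separating the coordinates in $A$ from the others,

$$\begin{aligned}-\mathrm{pen}(\hat\beta)-h^T\nabla\ell(\alpha)\le{}&Cr|A|^{1/2}\|h\|_2+\sum_j|\alpha_j\nabla_j\ell(\alpha)|\\&+2L\max_j\{|\nabla_j\ell(\alpha)|-\hat\sigma_j\gamma_n/\sqrt n\}_+.\end{aligned}$$

The first term is at most $Cr(r/a_n)^{1/2}=o(r)$. The other two are $o_P(r)$ by (2).

If $j\notin A$ and $|\alpha_j|>a_n$, then $|\alpha_j|\le4(\tilde\beta_j-\alpha_j)^2/a_n$. The absolute values of these coefficients therefore sum to at most $Cr/a_n=o(1)$. It follows that $\mathrm{pen}(\alpha)\le W\gamma_n/\sqrt n+o_P(r)$, and (6) gives

$$h^THh\le W\gamma_n/\sqrt n+o_P(r).$$

Put $x=e_j-He_j/H_{jj}$. Then $h_j=x^Th+(Hh)_j/H_{jj}$ and $x^TH^{-1}x=(v_j-1)/\sigma_j^2$. By the Cauchy–Schwarz inequality, uniformly in $j$,

$$\sigma_j|h_j|\le\{(v_j-1)h^THh\}^{1/2}+Cr\le\rho_j+o_P(r^{1/2}).\qquad∎$$

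### A.3 Proof of Theorem 2

Pairing turns the Cox model into a logistic model. We show that suitable weights $u$ exist and are found, and then bound the error.

Condition on the first half of the sample. By Lemmas 1 and 2, we may assume that $h=\alpha-\check\beta$ satisfies $\|h\|_1\le3L$ and $\|h\|_2^2\le Cr$.

Given the covariates of a pair, member $k$ fails at $t$ with both members at risk with density

$$\lambda_0(t)\exp(\alpha^TZ_{i,k})\,P(X\ge t\mid Z_{i,1})\,P(X\ge t\mid Z_{i,2}).$$

Hence, given all the $\Delta_i$ and $D_i$, the $J_i$ with $\Delta_i=1$ are independent Bernoulli variables with means $g(\alpha^TD_i)$. All linear predictors are bounded, so the same formula gives

$$\Psi:=E\{g'(\check\beta^TD_i)D_iD_i^T\}\succeq c\int_0^\tau\{s^{(0)}(t)\}^2V(t)\,d\Lambda_0(t)\succeq cH.$$

For each $j$, put $u_i^*=e_j^T\Psi^{-1}D_i$. These variables are uniformly sub-Gaussian, and $Eb_k(u^*)=0$ for every $k$. Write $\|u\|^2=\sum_iu_i^2/n'$. For $K_1$ large, Bernstein's inequality shows that $|b_k(u^*)|\le K_1r$ and $\|u^*\|\le C$ for all $j$ and $k$, with probability at least $1-C/p$.

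On this event the constraints are always feasible, and every iterate has $\|u\|\le C$. If $u$ is replaced by $u'$, some $b_k$ changes by at least $K_1r$, so $\|u'-u\|\ge cr$. Since $u$ is the shortest vector in a convex set containing $u'$, we have $\|u'\|^2\ge\|u\|^2+\|u'-u\|^2$. The search therefore ends within $C/r^2<n$ passes.

Taylor expansion gives

$$\hat\alpha_j-\alpha_j=\frac1{n'}\sum_iu_i\Delta_i\{J_i-g(\alpha^TD_i)\}+\sum_kb_k(u)h_k+O\Big\{\frac1{n'}\sum_i|u_i|(h^TD_i)^2\Big\}.$$

The weights do not depend on the $J_i$. By Hoeffding's inequality, the first term is at most $Cr$ in absolute value for all $j$, with probability at least $1-C/p$. The second is at most $6K_1Lr$.

The third term is at most $C\{\sum_i(h^TD_i)^4/n'\}^{1/2}$. The summands are bounded and have mean at most $C\|h\|_2^4\le Cr^2$. By Bernstein's inequality, their average is at most $Cr^2$ with probability at least $1-C/p$. This completes the proof. ∎

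### A.4 Proof of Theorem 3

By Theorem 1, with probability tending to one, $\hat\beta_j\ne0$ whenever $\sigma_j|\alpha_j|\ge\rho_j+\varepsilon r^{1/2}$. Such coefficients exceed $2K_2r$ in absolute value, so they pass step 3 on the event of Theorem 2. On that event no zero coefficient passes. By Lemma 2 we always have $|\hat{\mathcal M}|\le C\sqrt n$, which gives the bound on the expected number of false positives.

The three runs of the routine store $O(\sqrt n)$ columns. The $O(\sqrt n)$ verifications can share their passes, and each stores at most $n$ columns. All other quantities can be recomputed from the stored columns and the outcomes. With a bounded number of bits per value, a column and its labels take $O(n)$ bits, because $\log p=o(n)$. ∎

### A.5 Proof of Theorem 4

We hide the example of Section 4 among many inactive copies. We then show that the procedure behaves almost as it would if no copy were active. Two preliminary facts are also needed for Theorem 5.

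**Transcripts.** Divide the columns into consecutive segments. Let the *transcript* $\Pi$ list the memory contents at the end of every segment in every pass. Condition on a collection $\Omega$ of variables that includes the outcomes and the seed. Then $\hat{\mathcal M}$ is a function of $\Pi$, and the entropy of $\Pi$ is at most the budget times the number of segments.

The set of inputs producing a given transcript is a product over the segments. Indeed, the only requirement is that each segment map the listed incoming states to the listed outgoing states. Hence independent segments remain independent given $\Pi$. Also, the mutual informations of independent columns with $\Pi$ sum to at most the entropy of $\Pi$. These facts are standard in communication complexity (Bar-Yossef et al., 2004).

**Small linear predictors.** Suppose that the baseline hazard and an independent censoring distribution are fixed, that Conditions 1–3 hold, and that $\eta=\alpha^TZ$ has $E\eta^2\to0$. Let $\pi$ be the value of $P(\delta=1)$ at $\alpha=0$. We have

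$$s^{(k)}(t)=P(C_1\ge t)\,E[Z^{\otimes k}\exp\{\eta-\Lambda_0(t)e^\eta\}],$$

and the exponential factor is Lipschitz in $\eta$. Condition 1 and the Cauchy–Schwarz inequality give

$$\|H-\pi\,\mathrm{var}(Z)\|_{\rm op}\to0.\tag{8}$$

Relative to its distribution at $\eta=0$, an outcome has density

$$\mathcal L(O,\eta)=\exp\{\delta\eta-\Lambda_0(X)(e^\eta-1)\}=1+\eta M+O(\eta^2),\qquad M=\delta-\Lambda_0(X).\tag{9}$$

At $\eta=0$, the martingale residual $M$ has second moment $\pi$. We write $\mathbb U$ for the uniform distribution on $\{-1,1\}^n$, and $D(\nu)$ for the Kullback–Leibler divergence of $\nu$ from $\mathbb U$.

**The models.** Put

$$\theta=(1-\varepsilon)\{2\Gamma/(n\pi)\}^{1/2},\qquad w=\lfloor W_0/(\theta\sqrt\pi)\rfloor,\qquad N=\lfloor p/(w+1)\rfloor.$$

Then $\theta\le Cr$, $w\to\infty$ and $w\le C\sqrt n$. For $l\le N$ and $k\le w$, let $\zeta_l$ and $\xi_{kl}$ be independent random signs. Segment $0$ contains the hubs $\zeta_l$, together with enough further independent signs to bring the total number of covariates to $p$. Segment $k$ contains the leaves $\xi_{kl}+\{(v-1)/w\}^{1/2}\zeta_l$ for $l\le N$. In model $P_l$ the linear predictor is $\eta=\theta\sum_k\xi_{kl}$.

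The linear map from the signs to the covariates and its inverse both have norm at most $1+(v-1)^{1/2}$. Also $\|\alpha\|_1\le C$ and $E\eta^2=\theta^2w\to0$. By (8), Conditions 1–4 hold and $\sigma_j^2\to\pi$ uniformly in $j$.

A hub has variance $1$, and its diagonal entry in $\mathrm{var}(Z)^{-1}$ is $v$. For the active hub $j$ we thus have $v_j\to v$, $W\to W_0$ and

$$\sigma_j^2\alpha_j^2\sim\pi(v-1)\theta^2w\sim(1-\varepsilon)(v-1)W_0(2\Gamma/n)^{1/2}.$$

This gives the required effect size.

**A single leaf.** Write $\eta'=\eta-\theta\xi_{kl}$. Under $P_l$, uniformly in the outcome,

$$m(O):=E(\xi_{kl}\mid O)=\frac{E_{\eta'}\{\mathcal L(O,\eta'+\theta)-\mathcal L(O,\eta'-\theta)\}}{E_{\eta'}\{\mathcal L(O,\eta'+\theta)+\mathcal L(O,\eta'-\theta)\}}=\theta\{M+o(1)\}.$$

From now on $\xi_{kl}$ denotes the whole column. Given the outcomes, it has density $\phi(x)=\prod_i\{1+m(O_i)x_i\}$ with respect to $\mathbb U$. Under $P_l$, the variable $\log\phi(\xi_{kl})$ is a sum of $n$ independent terms bounded by $C\theta$. Its mean is

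$$\{1+o(1)\}\,n\pi\theta^2/2=\{(1-\varepsilon)^2+o(1)\}\Gamma.$$

With $A=\exp\{(1-\varepsilon)\Gamma\}$, Hoeffding's inequality gives

$$P_l\{\phi(\xi_{kl})>A\}\le e^{-c\Gamma}.\tag{10}$$

**The transcript.** Let $P_0$ have the same distributions of covariates and of outcomes as the $P_l$, but make the two independent. Let $\Omega$ consist of the outcomes, the seed and segment $0$. It has the same distribution under $P_0$ and every $P_l$.

Under $P_0$, let $f_{kl}$ be the density of $\xi_{kl}$ given $(\Pi,\Omega)$ with respect to $\mathbb U$. Let $Q$ be the joint distribution of $(\xi_{1l},\dots,\xi_{wl})$ given $\Omega$ under $P_l$. The segments are independent given $(\Pi,\Omega)$ under $P_0$, so

$$\frac{P_l(\Pi\mid\Omega)}{P_0(\Pi\mid\Omega)}=\int\prod_kf_{kl}(x_k)\,dQ\ \ge\ 1-\sum_k\int(1-f_{kl})_+\,\phi\,d\mathbb U.\tag{11}$$

The inequality uses $\prod_ky_k\ge1-\sum_k(1-y_k)_+$ for $y_k\ge0$. Only the marginals of $Q$ appear on the right, although the leaves are dependent given the outcomes.

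For $y\ge0$ we have $(1-y)_+^2\le2(y\log y-y+1)$. Therefore $E_0\int(1-f_{kl})_+^2\,d\mathbb U\le2I_{kl}$, where $I_{kl}$ is the mutual information of $\xi_{kl}$ and $\Pi$ given $\Omega$ under $P_0$.

Split the last integral in (11) according to whether $\phi>A$. Use (10) on one part, and the Cauchy–Schwarz inequality with $\int\phi^2I(\phi\le A)\,d\mathbb U\le A$ on the other. The total variation distance between the distributions of $(\Pi,\Omega)$ under $P_l$ and $P_0$ is then at most

$$we^{-c\Gamma}+\sum_k(2AI_{kl})^{1/2}.$$

For each $k$ we have $\sum_lI_{kl}\le(w+1)B$. Averaged over $l$, the distance is thus at most

$$we^{-c\Gamma}+w\{2A(w+1)B/N\}^{1/2}\le we^{-c\Gamma}+Cw^2e^{-\varepsilon\Gamma/2}.$$

This tends to zero because $\Gamma/\log n\to\infty$. Under $P_0$, the average probability that hub $l$ is retained is at most $p/(nN)\to0$. Hence for some $l$ the probability that hub $l$ is retained under $P_l$ tends to zero. ∎

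### A.6 Proof of Theorem 5

Here the procedure may learn many bits about every column, so (11) is of no use. Instead we give the hub a small correlation $q$ with a function of leaves whose positions are unknown. We show that the transcript carries only $O(b)$ information about this function, and that the resulting evidence for the hub is $O(q^2b)$.

The factor $q^2$ is the phenomenon found by Hadar et al. (2019) for the distributed estimation of correlations. We need a version in which information is measured under independence. Its proof is a discrete form of the coupling approach to entropy inequalities (Lehec, 2013).

**Lemma 3** *Let $\nu$ and $\nu'$ be distributions on $\{-1,1\}^n$ with mean vectors $m$ and $m'$, and let $0<q\le1/8$. For an absolute constant $C$,*

$$-\log\iint\prod_i(1+qx_iy_i)\,d\nu(x)\,d\nu'(y)\le-\operatorname{atanh}(q)\,m^Tm'+Cq^2\{D(\nu)+D(\nu')\}.$$

*Proof.* Take $n$ independent pairs of uniform variables on $[0,1]$. The members of a pair are equal with probability $q$, and independent otherwise. Generate $x\sim\nu$ from the first members and $y\sim\nu'$ from the second, one coordinate at a time, by inverting the conditional distribution functions.

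Let $s_i=E(x_i\mid x_1,\dots,x_{i-1})$ and $t_i=E(y_i\mid y_1,\dots,y_{i-1})$. Given the past, $x_i$ and $y_i$ have covariance $k_i=q(1-|s_i-t_i|-s_it_i)$, and their correlation lies in $[0,q]$. Let $I(s,t,k)$ be the mutual information of two signs with means $s,t$ and covariance $k$. By Jensen's inequality under this coupling and the chain rule, the left side of the lemma is at most

$$\sum_iE\big[I(s_i,t_i,k_i)-\tfrac12\log(1-q^2)-\operatorname{atanh}(q)(k_i+s_it_i)\big].\tag{12}$$

We claim that, for the values occurring here,

$$I(s,t,k)\le I(0,0,k)+Cq^2(s^2+t^2).$$

If $s^2+t^2\ge1/4$, this holds because the mutual information of two signs is at most their squared correlation. Otherwise, note that $I$ and $\partial_kI$ vanish at $k=0$, and that

$$\partial_k^2I=\frac14\sum_{x,y=\pm1}\{(1+sx)(1+ty)+kxy\}^{-1}.$$

This is smooth on $|s|,|t|\le1/2$, $0\le k\le1/8$, and is unchanged when $(s,t)$ is replaced by $(-s,-t)$. It thus differs from its value at $s=t=0$ by at most $C(s^2+t^2)$. Integrating twice proves the claim.

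Next, $I(0,0,k)-\frac12\log(1-q^2)-k\operatorname{atanh}(q)$ is the divergence of a sign with mean $k$ from a sign with mean $q$. It is at most $(k-q)^2/(1-q^2)\le Cq^2(s^2+t^2)$. So (12) is at most

$$-\operatorname{atanh}(q)\sum_iE(s_it_i)+Cq^2\sum_iE(s_i^2+t_i^2).$$

Conditioning on one uniform sequence multiplies the order-$d$ term of the Hoeffding decomposition of a function of the other by $q^d$. The two sequences therefore have maximal correlation $q$, and

$$E(s_it_i)\ge m_im_i'-qE(s_i^2+t_i^2).$$

Finally, the chain rule and Pinsker's inequality give $\sum_iEs_i^2\le2D(\nu)$ and $\sum_iEt_i^2\le2D(\nu')$. ∎

**The models.** Let $\lambda_0=1$, and censor at $\tau=1$. Put

$$w=\lfloor\sqrt n\log n\rfloor,\qquad q=(\sqrt b\log n)^{-1},\qquad\theta=q/(2\log n).$$

The leaves $\xi_1,\dots,\xi_w$ are independent random signs. Let $U=w^{-1/2}\sum_k\xi_k$, and let $\bar U$ be $U$ truncated to $[-\log n,\log n]$. The hub $\zeta$ is a sign with $E(\zeta\mid\xi)=\theta\bar U$. The linear predictor is

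$$\eta=w^{-1/2}(U-\theta\zeta).$$

All other covariates are independent random signs.

Each leaf has coefficient $1/w$. The hub has coefficient $-\theta/\sqrt w$, which is of the required size. The covariance matrix tends to the identity in operator norm, so Conditions 1–4 follow from (8).

Place the leaves uniformly at random among the first $N=\lfloor p/2\rfloor$ columns, and place the hub uniformly at random among the rest. These two sets of columns are the segments. It suffices to show that the hub is retained with probability $o(1)$, averaged over the placements.

**Step 1: making the leaves independent given the outcome.** Take as dominating measure uniform signs $\xi$ and an independent outcome drawn at $\eta=0$. By (9), the density of $(\xi,O)$ is

$$f_1=1+w^{-1/2}M(U-\theta^2\bar U)+O\{(1+U^2)/w\}.$$

Put $m(O)=(1-\theta^2)M/w$, and note that $|M|\le1$. The density $f_2=\prod_k\{1+m(O)\xi_k\}$ is bounded away from zero, and

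$$f_2=1+w^{-1/2}(1-\theta^2)MU+O\{(1+U^2)/w\}.$$

Since $U$ is sub-Gaussian, $E_\xi(f_1-f_2)^2\le C/w^2$ for every outcome.

Replace $f_1$ by $f_2$, keeping the conditional distribution of the hub given $(\xi,O)$. The chi-squared divergence for one subject is at most $C/w^2$. The distribution of the sample therefore changes by at most $C\sqrt n/w\to0$ in total variation.

By Bayes' rule, $E(\zeta\mid\xi,O)=q\psi_O(U)$, where

$$q\psi_O(U)=\tanh\big\{\operatorname{atanh}(\theta\bar U)-\delta\theta/\sqrt w+Xe^{U/\sqrt w}\sinh(\theta/\sqrt w)\big\}.$$

On $|U|\le\sqrt w$, the function $\psi_O$ is bounded by $1$ and is $1$-Lipschitz. We have $E\zeta=0$ and $E(\zeta\eta)=\theta w^{-1/2}\{E(U\bar U)-1\}=O(1/w)$. By (9),

$$qE_\xi(\psi_Of_1)=E_{\xi,\zeta}\{\zeta\mathcal L(O,\eta)\}=O(1/w).$$

Consequently

$$|E_\xi(\psi_Of_2)|\le C/(qw).\tag{13}$$

**Step 2: hiding the leaves.** Write $m_i=m(O_i)$. Given the outcomes, the leaf columns are now independent with distribution $Q$, whose density with respect to $\mathbb U$ is $\phi(x)=\prod_i(1+m_ix_i)$. We have $\log\phi(x)\le\sum_im_ix_i$ and $\sum_im_i^2\le n/w^2$. By Hoeffding's inequality,

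$$Q(\phi>2)\le\epsilon_n:=\exp(-c\log^2n).$$

Let $Q'$ have density $\min(\phi,2)/z$, where the normalizing constant $z$ lies in $[1-\epsilon_n,1]$. Its total variation distance from $Q$ is at most $\epsilon_n$, and its divergence from $Q$ is at most $1$. Drawing the leaves from $Q'$ instead of $Q$ costs $w\epsilon_n\to0$ in total variation.

We can write $\mathbb U=(z/2)Q'+(1-z/2)Q''$ for a probability distribution $Q''$. Generate the other columns of the first segment from this mixture. Let $S$ consist of the leaves and of the columns drawn from $Q'$. Then $|S|\ge N/4$ with probability tending to one.

Given $S$ and the outcomes, the columns in $S$ are independent with distribution $Q'$. By symmetry, the leaves form a uniform $w$-subset of $S$, independent of those columns. At a further cost $w^2/|S|\to0$, we may replace this subset by independent uniform draws $k_1,\dots,k_w$ from $S$.

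Let $\Omega$ consist of the outcomes, the seed, $S$, and the columns of the first segment outside $S$. Condition on $\Omega$ from now on, with $|S|\ge N/4$. Let $\Xi$ be the $n\times|S|$ matrix of columns in $S$, with rows $\Xi_i$, and write $\mathbf k=(k_1,\dots,k_w)$. Given $\Xi$ and $\mathbf k$, let $\zeta_1^*,\dots,\zeta_n^*$ be independent signs with means

$$\psi_{O_i}\Big(w^{-1/2}\sum_l\Xi_{ik_l}\Big).$$

Under a reference distribution $P_0$, let the columns of the second segment be uniform and independent of everything else. Our modified model with the hub in column $j$ is then the distribution $P_j$ whose density with respect to $P_0$ is $\prod_i(1+qZ_{ij}\zeta_i^*)$.

**Step 3: the information about $\zeta^*$.** Let $\nu'$ be the distribution of $\zeta^*$ given $\Pi$ under $P_0$. We show that

$$E_0D(\nu')\le Cb.\tag{14}$$

Let $\nu_i$ be the distribution of the row $\Xi_i$ given $\Pi$ and the earlier rows. Let $d_i$ be its divergence from the distribution of $|S|$ independent signs with mean $m_i$. By the chain rule, $\sum_iE_0d_i$ equals the mutual information of $\Xi$ and $\Pi$, plus $|S|$ times the divergence of $Q'$ from $Q$. Hence

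$$\sum_iE_0d_i\le2bp+|S|.\tag{15}$$

Define

$$F_i(\mathbf k)=\int\psi_{O_i}\Big(w^{-1/2}\sum_lx_{k_l}\Big)\,d\nu_i(x).$$

Under $P_0$, the draws $\mathbf k$ are independent of $(\Pi,\Xi)$. So $F_i(\mathbf k)$ is the mean of $\zeta_i^*$ given $\Pi$, $\mathbf k$, the earlier rows and the earlier coordinates of $\zeta^*$. The divergence of a sign from the uniform distribution is at most its squared mean. Convexity and the chain rule give

$$E_0D(\nu')\le\sum_iE_0\big\{(E_{\mathbf k}F_i)^2+\mathrm{var}_{\mathbf k}F_i\big\}.\tag{16}$$

For the first term, let $\chi_i(t)$ be the expectation of $\psi_{O_i}(U)$ when the $w$ signs are independent with mean $t$. Then $|\chi_i'|\le\sqrt w$, and $|\chi_i(m_i)|\le C/(qw)$ by (13). Moreover, $E_{\mathbf k}F_i$ is the $\nu_i$-expectation of $\chi_i(\bar\Xi_i)$, where $\bar\Xi_i$ is the mean of row $i$. Since $E_0(\bar\Xi_i-m_i)^2\le1/|S|+4\epsilon_n^2$,

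$$\sum_iE_0(E_{\mathbf k}F_i)^2\le\frac{Cn}{q^2w^2}+2nw\Big(\frac1{|S|}+4\epsilon_n^2\Big)\le Cb.$$

For the second term, hold all draws except $k_l$ fixed. As $x_{k_l}=\pm1$, the integrand in $F_i$ can be written as $h_0(x)+w^{-1/2}h_1(x)(x_{k_l}-m_i)$. Here $h_0$ and $h_1$ do not depend on $k_l$, and $|h_1|\le1$ by the Lipschitz bound. The variance of $F_i$ over $k_l$ is thus at most

$$\frac1{w|S|}\sum_{k\in S}\Big\{\int h_1(x)(x_k-m_i)\,d\nu_i\Big\}^2\le\frac1{w|S|}\sup_{\|y\|_2=1}\Big\{\int\Big|\sum_ky_k(x_k-m_i)\Big|\,d\nu_i\Big\}^2.$$

For independent signs with mean $m_i$, the absolute value on the right has moment generating function at most $2e^{t^2/2}$. By the variational formula for divergence, its $\nu_i$-mean is at most

$$\inf_{t>0}\{(d_i+\log2)/t+t/2\}=\{2(d_i+\log2)\}^{1/2}.$$

The Efron–Stein inequality now gives $\mathrm{var}_{\mathbf k}F_i\le2(d_i+\log2)/|S|$. By (15), the expectations of these variances sum to at most $Cb$. With (16), this proves (14).

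**Step 4: conclusion.** Let $\nu^{(j)}$ be the distribution of column $j$ of the second segment given $\Pi$ under $P_0$. Then $\sum_jE_0D(\nu^{(j)})\le2bp$. Under $P_0$, this column and $\zeta^*$ are independent given $\Pi$. Hence

$$\frac{P_j(\Pi)}{P_0(\Pi)}=\iint\prod_i(1+qx_iy_i)\,d\nu^{(j)}(x)\,d\nu'(y).$$

Apply Lemma 3 and take expectations under $P_0$. The inner product of the two mean vectors has expectation $\sum_iE_0(Z_{ij}\zeta_i^*)=0$. By (14),

$$\frac1{p-N}\sum_{j>N}E_0\log\frac{P_0(\Pi)}{P_j(\Pi)}\le Cq^2b=\frac C{\log^2n}.$$

By Pinsker's inequality, the total variation distance between the transcript distributions tends to zero on average over $j$. Under $P_0$, the average probability that $j\in\hat{\mathcal M}$ is $o(1)$, because $|\hat{\mathcal M}|=o(p)$. Both bounds are uniform in $\Omega$.

Adding the errors from Steps 1 and 2 shows that the hub is retained with average probability $o(1)$ in the original Cox models. Some placement does no better than the average, which proves the theorem. ∎
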